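\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\df}{\overset{\mathrm{def}}{=}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Ls}{\mathcal{L}_{\mathrm{seg}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\title{Scheduling and Network Design for Coordination\\ with Heterogeneous Bounded Rationality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

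\begin{abstract}
We consider agents with different levels of rationality who play a network stag hunt game with a strictly risk-dominant equilibrium and revise their actions by Log-Linear Learning. The dynamics are in general not reversible, so the stationary probability of perfect coordination has no Gibbs formula and depends on how often each agent revises. Wang, Akyol and Vasconcelos asked which agents should revise most often, and whether agents of different rationality should be segregated or mixed. We first prove an upper bound on this probability for every finite network, every rationality profile and all revision rates. Its exponent is the Lov\'asz extension of a mean-field free energy. When the average degree $K$ grows and rationalities are $O(1/K)$, the bound is attained up to a factor $e^{o(N)}$, on every network of $N$ agents, by letting more rational agents revise much faster. We then design the network to the same accuracy, for finitely many rationality classes and a link budget with $1\ll K\ll N$. If the designer chooses the rates, all classes but at most one should have essentially no internal links. Against the worst rates, complete segregation is optimal. With equal rates, a mixed network outperforms every segregated one by a factor exponential in $N$, provided that the best segregated design gives a positive share of the links to at least two classes. Thus, whether to segregate depends on the schedule.
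\end{abstract}

\section{Introduction}

Teams that carry out a collective task are rarely made of identical members. People work alongside machines, and inexpensive robots alongside more capable ones. Even among human subjects in network coordination experiments, there is evidence that decision noise varies from one person to another \cite{MasNax}. The designer of such a team can usually choose who interacts with whom, and sometimes also how often each agent reconsiders its action.

A standard model for this situation is a stag hunt game on a graph, played under Log-Linear Learning (LLL) \cite{Blume}. If all agents have the same rationality, the stationary distribution is a Gibbs measure. The revision rates are then irrelevant, and designing the network means minimizing a partition function. Wang, Akyol and Vasconcelos \cite{WAV} studied this problem and argued for spreading links evenly. They closed with two questions about heterogeneous teams. Should the more rational agents be updated more often or less often than the others? Should they be linked to one another, or to less rational agents?

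The obstacle is that one link between agents of different rationality destroys reversibility. There is then no partition function to minimize. Moreover, in a large and noisy team perfect coordination is a rare event, so its probability cannot be read off the steady state of a mean-field equation.

In this paper we obtain a variational formula that takes the place of the partition function. It gives a bound for every finite system, and the bound is tight at the exponential scale when degrees are large and each link has a small effect. In that regime the more rational agents should revise faster, on every network. The answer to the second question depends on the schedule: mixing is optimal under the best schedule, and segregation is optimal against the worst one.

\subsection{Related Literature}

\subsubsection{Network design for coordination}
The game and the objective are those of \cite{WAV}, where rationality is homogeneous. LLL with heterogeneous rationalities is considered in \cite{Rajab}. The closest work on heterogeneous design is by Wang, Phi and Vasconcelos \cite{WPV}. Since the stationary distribution has no closed form, they pass to a continuum with two classes and maximize the fraction of agents playing the desired action at a mean-field steady state. Under a contraction condition, they reduce the search to block models and compute local optima. That objective does not depend on revision rates. We keep the finite Markov chain and the objective of \cite{WAV}, and we assume no contraction condition on the chain.

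\subsubsection{Revision processes and unequal temperatures}
The effect of the revision process on LLL has been studied in the limit of vanishing noise \cite{AFN,MardenShamma}. In physics, our chain is a kinetic Ising model with site-dependent temperatures; see \cite{CornuHilhorst} for a one-dimensional case. Systems with several temperatures and widely separated time scales are described by nested free energies \cite{AN,CKM}, and our formula is of this type. The point here is that one ordering of the time scales is extremal among all schedules. Priority rules arise from set functions in a similar way in queueing theory \cite{ShanthikumarYao}.

\subsubsection{Mean-field bounds}
For Gibbs measures, the mean-field free energy bounds the log-partition function from below, and it is accurate at large degree \cite{BasakMukherjee,JKM,Eldan}. With equal rationalities, Theorems~\ref{thm:bound} and~\ref{thm:schedule} reduce to statements of this known kind. We borrow the entropy-regularized potential \cite{HofbauerSandholm}, the use of concavity in ferromagnetic fixed-point iterations \cite{Koehler}, a square-root change of variables familiar from elliptic equations \cite{DiazSaa}, and the idea of reaching a rare state along a reversed relaxation path \cite{FW}. Lemma~\ref{lem:jensen} is a dynamical relative of Thompson's bound on the magnetization \cite{Thompson}.

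\subsection{Our Contributions}

Throughout, one equilibrium is strictly risk-dominant, and networks are not required to be connected.
\begin{itemize}
\item We bound the probability of coordination by $e^{-\Lambda}$, with $\Lambda$ given by a variational formula, for all networks, rationalities and revision rates. The bound has no error term (Theorem~\ref{thm:bound}).

\item If the average degree $K$ tends to infinity and rationalities are $O(1/K)$, explicit rates that increase with rationality attain $e^{-\Lambda-o(N)}$ on every network (Theorem~\ref{thm:schedule}). If also the maximum degree is $O(K)$, such a priority is necessary, in an averaged sense (Corollary~\ref{cor:schedule}).

\item For finitely many classes with rationalities of order $1/K$, and $1\ll K\ll N$, we solve two design problems up to a factor $e^{o(N)}$. Joint design of network and rates is a convex program whose solutions have internal links in at most one class (Theorem~\ref{thm:joint}). Design against the worst rates is solved by a segregated network (Theorem~\ref{thm:robust}).

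\item In the same regime, segregation is exponentially suboptimal under equal rates, provided that the best segregated design gives a positive share of the links to at least two classes (Theorem~\ref{thm:uniform}).
\end{itemize}

\subsection{Notation}

The network $\G=([N],\Ed)$ is a simple graph with $M$ links, neighborhoods $\Nb_i$, degrees $d_i$ and maximum degree $\Delta$. Vector inequalities, the minimum $\wedge$, and $y_\pm=\max\{\pm y,0\}$ are taken coordinatewise. We write $H(u)=-u\log u-(1-u)\log(1-u)$ and $s(h)=1/(1+e^h)$, so that $H'$ is the inverse function of $s$. The relative entropy of two Bernoulli laws is
\begin{equation}\label{eq:KL}
D(u\|p)=\int_u^p\big(H'(v)-H'(p)\big)\,dv .
\end{equation}

\subsection{Organization}

Section~\ref{sec:setup} describes the model and Section~\ref{sec:potential} defines $\Lambda$. Section~\ref{sec:bound} proves the bound for all schedules. Section~\ref{sec:schedule} constructs a schedule that attains it. Section~\ref{sec:design} treats network design, and Section~\ref{sec:conclusions} lists open problems. The appendices contain two cited inequalities and two deferred proofs.

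\section{Problem Setup}\label{sec:setup}

Agent $i$ chooses $a_i\in\{0,1\}$ and receives $U_i(a)=a_i\sum_{j\in\Nb_i}(a_j-\theta)$. The task difficulty $\theta\in[0,1]\setminus\{1/2\}$ is fixed. The risk-dominant profile is $a^\star=\one$ if $\theta<1/2$, and $a^\star=\zero$ otherwise. When agent $i$ revises, it selects each action with probability proportional to $e^{\beta_iU_i}$, where $\beta_i>0$ is its rationality. Let $\bar\beta=\max_i\beta_i$.

It is convenient to record mistakes. Put $x_i=1$ if $a_i\ne a_i^\star$ and $x_i=0$ otherwise, and let
\[
\alpha\df\max\{\theta,1-\theta\}>\tfrac12,\qquad \gamma\df1-\frac1{2\alpha}>0 .
\]
A revision by agent $i$ then sets $x_i=1$ with probability
\begin{equation}
p_i(x)\df s\big(h_i(x)\big),\qquad h_i(x)\df\beta_i\sum_{j\in\Nb_i}(\alpha-x_j).
\end{equation}
We use these formulas for all $x\in[0,1]^N$. The function $p_i$ is nondecreasing and does not depend on $x_i$. We write $\epsilon_i\df p_i(\zero)$.

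Agent $i$ revises at the rings of an independent Poisson clock of rate $r_i>0$. The resulting chain $X$ has a unique stationary law $\mu_{\G,r}$. The same law arises in discrete time if agent $i$ is selected with probability proportional to $r_i$. The schedule used in \cite{WAV} is $r=\one$.

\begin{definition}
The \emph{coordination cost} is $\C(\G,r)\df-\log\mu_{\G,r}(X=\zero)$. Thus the stationary probability of $a^\star$ is $e^{-\C(\G,r)}$.
\end{definition}

\begin{remark}\label{rem:gibbs}
Call $\G$ \emph{segregated} if every link joins agents of equal rationality. Then $\mu_{\G,r}$ is a product of Gibbs measures, one for each component, and does not depend on $r$. If a link $\{i,j\}$ has $\beta_i\neq\beta_j$, the chain is not reversible. Indeed, around the four-cycle obtained by flipping $x_i$ and $x_j$, the products of the transition rates in the two directions have ratio $e^{\pm(\beta_i-\beta_j)}$.
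\end{remark}

\section{The Regularized Potential}\label{sec:potential}

Let $\varphi(u,v)\df\alpha^2-(\alpha-u)(\alpha-v)$, which is nonnegative and nondecreasing on $[0,1/2]^2$. On the box $\B\df[0,1/2]^N$ define
\begin{equation}
F(z)\df\sum_{i}\frac{H(z_i)}{\beta_i}-\sum_{\{i,j\}\in\Ed}\varphi(z_i,z_j).
\end{equation}
The second sum is the expected loss of potential when the agents make independent mistakes with probabilities $z_i$. We have $F(\zero)=0$ and
\begin{equation}\label{eq:grad}
\beta_i\,\partial_iF(z)=H'(z_i)-h_i(z).
\end{equation}
Each $p_i$ maps $\B$ into $(0,1/2]$. If $z'$ is obtained from $z$ by replacing $z_i$ with $p_i(z)$, then \eqref{eq:KL} and \eqref{eq:grad} give
\begin{equation}\label{eq:gain}
\beta_i\big(F(z')-F(z)\big)=D\big(z_i\|p_i(z)\big)\ge0 .
\end{equation}
An \emph{ascent process} is a $\B$-valued process that makes this replacement whenever the clock of agent $i$ rings.

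\begin{definition}
For $S\subseteq[N]$, let $\Psi(S)$ be the maximum of $F$ over the points of $\B$ that vanish outside $S$. Define
\begin{equation}\label{eq:Lambda}
\Lambda(\G)\df\int_0^{\bar\beta}\Psi(S_b)\,db,\qquad S_b\df\{i:\beta_i>b\}.
\end{equation}
\end{definition}

This is the Lov\'asz extension \cite{Lovasz} of $\Psi$, evaluated at the vector of rationalities. The next lemma shows that each term is computed by a convergent iteration, whose limit is a logit quantal response equilibrium \cite{QRE} of the agents in $S$.

\begin{lemma}\label{lem:qre}
Let $S\subseteq[N]$ and $w\in\B$. Among the points of $\B$ that agree with $w$ outside $S$, exactly one point $u=u^S(w)$ satisfies $u_i=p_i(u)$ for all $i\in S$. It maximizes $F$ among these points. Moreover:
\begin{enumerate}
\item[(a)] If $w_i\le p_i(w)$ for all $i\in S$, then $w\le u$. The same holds with both inequalities reversed. The map $w\mapsto u^S(w)$ is nondecreasing.
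\item[(b)] Let $W$ be an ascent process started at $w$ in which only the agents of $S$ move, at rates at least $r_0$. Then $\E|W_i(t)-u_i|\le e^{-\gamma r_0t}/(2\gamma)$ for all $i$ and $t$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
A maximizer $u$ exists, and it is a fixed point by \eqref{eq:gain}. The function $\psi=1/2-s$ is increasing and concave on $[0,\infty)$, with $\psi(0)=0$. Hence $|\psi(h')-\psi(h)|\le\psi(h)|h'-h|/h$ for $h>0$ and $h'\ge0$. For $i\in S$ we also have $\psi(h_i(u))=1/2-u_i\le(1-\gamma)(\alpha-u_i)$. Therefore, for all $z\in\B$,
\begin{equation}\label{eq:contract}
\frac{|p_i(z)-u_i|}{\alpha-u_i}\le(1-\gamma)\,\frac{\sum_{j\in\Nb_i}|z_j-u_j|}{\sum_{j\in\Nb_i}(\alpha-u_j)},
\end{equation}
where the right side is read as zero if $d_i=0$. Thus, applying all the maps $p_i$, $i\in S$, at once shrinks $\max_j|z_j-u_j|/(\alpha-u_j)$ by a factor $1-\gamma$ or better. The fixed point is therefore unique, and the iterates from $w$ converge to it. Part (a) follows because the iteration preserves order.

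For (b), put $f_i(t)=\E|W_i(t)-u_i|/(\alpha-u_i)$ and $f=\max_if_i$. By \eqref{eq:contract}, $f_i'\le r_i((1-\gamma)f-f_i)$ for $i\in S$, while $f_i=0$ outside $S$. Hence $f'\le-\gamma r_0f$ almost everywhere. Finally, $\alpha f(0)\le\alpha/(2\alpha-1)=1/(2\gamma)$.
\end{IEEEproof}

We write $z^S=u^S(\zero)$ and $z^*=z^{[N]}$. Then $\Psi(S)=F(z^S)$, and $z_i^S\ge\epsilon_i$ for $i\in S$.

The function $F$ need not be concave, but it becomes concave after a change of variables. Let
\[
\xi(u)\df\varphi(u,u)=u(2\alpha-u),\qquad g(u)\df\frac{H'(u)}{\alpha-u}.
\]
For a random variable $Y\in[0,1/2]$, define $\langle Y\rangle\in[0,1/2]$ by $\xi(\langle Y\rangle)=\E\,\xi(Y)$. Equivalently, $(\alpha-\langle Y\rangle)^2=\E(\alpha-Y)^2$.

\begin{lemma}\label{lem:concave}
We have $g'<0$ on $(0,1/2]$. For random variables $Y,Y'\in[0,1/2]$,
\[
H(\langle Y\rangle)\ge\E H(Y),\qquad \varphi(\langle Y\rangle,\langle Y'\rangle)\le\E\varphi(Y,Y').
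\]
\end{lemma}

\begin{IEEEproof}
Since $H'(u)=\int_u^{1/2}\frac{dv}{v(1-v)}<\frac{\alpha-u}{u(1-u)}$, the derivative of $g$ is negative. As $dH/d\xi=g/2$, the entropy is a concave function of $\xi$, which gives the first inequality. The second is the Cauchy--Schwarz inequality for $\alpha-Y$ and $\alpha-Y'$.
\end{IEEEproof}

\section{A Limit on Coordination under Every Schedule}\label{sec:bound}

\subsection{Conditioning on coordination}

Fix a sequence $i_1,\dots,i_T$ of revising agents, and let $X(0)$ consist of independent fair coins. At step $t$, set $X_{i_t}(t)=1$ exactly when an independent uniform variable exceeds $1-p_{i_t}(X(t-1))$. Every $X(t)$ is then a nondecreasing function of the coins and the uniform variables, so Harris' inequality applies (Appendix~\ref{app:aux}). Let $X^\circ$ be built from the same variables with $\alpha$ replaced by $1/2$. Then
\begin{equation}\label{eq:symmetric}
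X(t)\le X^\circ(t),\qquad X^\circ(t)\text{ has the same law as }\one-X^\circ(t).
\end{equation}

The logit function is neither convex nor concave. Risk dominance nevertheless yields a Jensen-type inequality, which survives conditioning on coordination.

\begin{lemma}\label{lem:jensen}
Let $\QQ$ be either $\PP$ or $\PP(\,\cdot\mid X(T)=\zero)$, and let $z(t)=\E_\QQ X(t)$. Then $z(t)\in\B$ and
\[
\E_\QQ\,p_i(X(t))\ge p_i(z(t))\qquad\text{for all }i\text{ and }t.
\]
This remains true if some coordinates of $X(0)$ are set to zero.
\end{lemma}

\begin{IEEEproof}
Setting coordinates of $X(0)$ to zero, with $X^\circ$ unchanged, preserves \eqref{eq:symmetric}. The event $\{X(T)=\zero\}$ is decreasing. By Harris' inequality, the law of $X(t)$ under $\QQ$ is therefore stochastically dominated by the unconditional law of $X^\circ(t)$. In particular, $z(t)\in\B$.

It also follows that $Y=h_i(X(t))$, under $\QQ$, stochastically dominates the symmetric variable $\beta_i\sum_{j\in\Nb_i}(1/2-X_j^\circ(t))$. Hence
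\[
\rho(v)\df\QQ(Y>v)-\QQ(Y<-v)\in[0,1]\quad(v\ge0),\qquad \int_0^\infty\rho(v)\,dv=\E_\QQ Y .
\]
The function $\psi=1/2-s$ is odd, and $\psi'$ is positive and decreasing on $[0,\infty)$. Consequently,
\[
\E_\QQ\psi(Y)=\int_0^\infty\psi'(v)\rho(v)\,dv\le\int_0^{\E_\QQ Y}\psi'(v)\,dv=\psi(\E_\QQ Y).
\]
Since $\E_\QQ Y=h_i(z(t))$, this is the claim.
\end{IEEEproof}

\subsection{The bound}

\begin{theorem}\label{thm:bound}
Let the network and the rationalities be arbitrary.
\begin{enumerate}
\item[(a)] Start from a uniformly random profile, and follow a fixed revision sequence $i_1,\dots,i_T$ that contains every agent. Let $\ell_i$ be the last step at which agent $i$ revises, and put
\[
\Omega_j\df\sum_{i\in\Nb_j:\ \ell_i<\ell_j}(\beta_i-\beta_j)_+\,\epsilon_i .
\]
Then
\begin{equation}\label{eq:finite}
-\log\PP\big(X(T)=\zero\big)\ge\Lambda(\G)+\sum_j\epsilon_j\big(1-e^{-\Omega_j}\big).
\end{equation}
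\item[(b)] For all rates $r$,
\begin{equation}\label{eq:stationary}
\C(\G,r)\ge\Lambda(\G)+c\,I(\G,r),\qquad I(\G,r)\df\sum_j\sum_{i\in\Nb_j}(\beta_i-\beta_j)_+\frac{r_j}{r_i+r_j},
\end{equation}
where $c=s(\bar\beta\Delta)^2/(2+2\bar\beta\Delta)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: reduction to a deterministic path.}
Let $\QQ=\PP(\,\cdot\mid X(T)=\zero)$ and $z(t)=\E_\QQ X(t)$. The left side of \eqref{eq:finite} is the relative entropy of $\QQ$ with respect to $\PP$, as laws of trajectories. We expand it by the chain rule.

The initial profile contributes at least $\sum_iD(z_i(0)\|1/2)$. By joint convexity of $D$, a step $t\ge1$ with $i_t=i$ contributes at least $D(z_i(t)\|\bar p)$, where $\bar p=\E_\QQ\,p_i(X(t-1))$. Lemma~\ref{lem:jensen} gives $H'(\bar p)\le h_i(z(t-1))=h_i(z(t))$. By \eqref{eq:KL}, the contribution is at least
\begin{equation}\label{eq:step}
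\int_{z_i(t)}^{1/2}\big[H'(v)-h_i(z(t))\big]_+\,dv .
\end{equation}
Extend the path backward by $N$ steps, which start at $\frac12\one$ and move the coordinates to their values in $z(0)$ one at a time. Since $h_i\ge0$ on $\B$, the term $D(z_i(0)\|1/2)$ is at least \eqref{eq:step} for the corresponding step. We now have a path in $\B$ from $\frac12\one$ to $\zero$, and it suffices to bound the sum of \eqref{eq:step} along it.

\emph{Step 2: first crossings.}
Let $w(t)$ be the coordinatewise running minimum of the path. For $v\in(0,1/2)$, let $t_i(v)$ be the first step at which $z_i<v$. Since $z_i(\ell_i)=0$, we have $t_i(v)\le\ell_i$. Define
\[
A_i\df\int_0^{1/2}\big[H'(v)-h_i\big(w(t_i(v))\big)\big]_+\,dv,\qquad \underline z_j\df w_j(\ell_j-1)\wedge\epsilon_j .
\]
In \eqref{eq:step}, keep the levels $v$ with $t_i(v)=t$. Because $h_i(z(t))\le h_i(w(t))$, these levels contribute at least $\sum_iA_i$ in total. At step $\ell_j$, the levels above $w_j(\ell_j-1)$ have not been used. Because $h_j\le H'(\epsilon_j)$ on $\B$, they contribute at least $D(\underline z_j\|\epsilon_j)$. Hence
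\begin{equation}\label{eq:crossings}
-\log\PP\big(X(T)=\zero\big)\ge\sum_iA_i+\sum_jD(\underline z_j\|\epsilon_j).
\end{equation}

\emph{Step 3: one inequality for each set of agents.}
Fix $S\subseteq[N]$. The path $y(t)=w(t)\wedge z^S$ decreases from $z^S$ to $\zero$, one coordinate at a time. Integrating \eqref{eq:grad} along it gives
\[
\Psi(S)=\sum_{i\in S}\frac1{\beta_i}\int_0^{z_i^S}\Big(H'(v)-h_i\big(y(t_i(v))\big)\Big)\,dv .
\]
Since $y\le w$ and $y$ vanishes outside $S$, we have $h_i(y)\ge h_i(w)+\beta_i\sum_{j\in\Nb_i\setminus S}w_j$. If $\ell_i<\ell_j$, then $w_j(t_i(v))\ge\underline z_j$. Using $z_i^S\ge\epsilon_i$, we obtain
\begin{equation}\label{eq:core}
\sum_{i\in S}\frac{A_i}{\beta_i}\ge\Psi(S)+\sum_{i\in S}\ \sum_{j\in\Nb_i\setminus S:\ \ell_i<\ell_j}\epsilon_i\,\underline z_j .
\end{equation}
Take $S=S_b$ and integrate over $b$. The result is $\sum_iA_i\ge\Lambda(\G)+\sum_j\Omega_j\underline z_j$. Part (a) now follows from \eqref{eq:crossings} and
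\[
\min_{u\in[0,1]}\big\{\Omega u+D(u\|\epsilon)\big\}=-\log\big(1-\epsilon+\epsilon e^{-\Omega}\big)\ge\epsilon\big(1-e^{-\Omega}\big).
\]

\emph{Step 4: random schedules.}
We have $\epsilon_i\ge s(\bar\beta\Delta)$ and $\Omega_j\le\bar\beta\Delta$. Since $1-e^{-\Omega}\ge\Omega/(1+\Omega)$, the last sum in \eqref{eq:finite} is at least
\[
2c\sum(\beta_i-\beta_j)\,\mathbb I\{\ell_i<\ell_j\},
\]
where the sum is over links with $\beta_i>\beta_j$. Average the probability bound over the Poisson clocks and let the time horizon tend to infinity. The times elapsed since the last revisions converge in law to independent exponential variables $\tau_i$ of rates $r_i$. Thus
\[
e^{-\C(\G,r)}\le e^{-\Lambda(\G)}\,\E\prod\exp\big(-2c(\beta_i-\beta_j)\,\mathbb I\{\tau_i>\tau_j\}\big).
\]
Each $\tau_i$ enters at most $\Delta$ factors, so Finner's inequality (Appendix~\ref{app:aux}) bounds the expectation by the product of their $L^\Delta$ norms. Now $\PP(\tau_i>\tau_j)=r_j/(r_i+r_j)$ and $2c\bar\beta\Delta\le1$, while $1-e^{-x}\ge x/2$ on $[0,1]$. Each norm is therefore at most $\exp(-c(\beta_i-\beta_j)r_j/(r_i+r_j))$, which proves (b).
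\end{IEEEproof}

\section{Optimal Scheduling}\label{sec:schedule}

The term $I(\G,r)$ penalizes links whose less rational endpoint is likely to have revised last. We now show that rates which avoid this attain $\Lambda(\G)$. In this section we assume
\begin{equation}\label{eq:regime}
K\ge3,\qquad 2M/N\le K,\qquad \bar\beta\le\Gamma/K .
\end{equation}
The constant $\Gamma$ is arbitrary, and nothing is assumed about individual degrees. The letter $C$ denotes constants that depend only on $\theta$ and $\Gamma$.

From now on, $W$ is the ascent process with rates $r$ started at $\zero$. By induction, $W_i\le p_i(W)$ at all times. Hence $W$ is nondecreasing, and it converges to $z^*$ by Lemma~\ref{lem:qre}. Let $G_i$ be the expected total increase of $F(W)$ at the rings of agent $i$, and set
\begin{equation}
\Rr(\G,r)\df\sum_i\beta_iG_i .
\end{equation}

\begin{proposition}\label{prop:reverse}
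Assume \eqref{eq:regime}. If $1\le r_i\le R$ for all $i$, then
\[
\C(\G,r)\le\Rr(\G,r)+CNRK^{-1/3}\log K .
\]
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:proofs}.
\end{IEEEproof}

\begin{theorem}\label{thm:schedule}
Assume \eqref{eq:regime}, and let $r_i^\star\df K^{\beta_i/(4\bar\beta)}$. Then
\[
\Lambda(\G)\le\inf_r\C(\G,r)\le\C(\G,r^\star)\le\Lambda(\G)+CN\,\frac{\log\log K}{\log K}.
\]
\end{theorem}

\begin{IEEEproof}
Put $R=K^{1/4}$ and $r=r^\star$. By Theorem~\ref{thm:bound} and Proposition~\ref{prop:reverse}, it suffices to bound
\begin{equation}\label{eq:layers}
\Rr(\G,r)-\Lambda(\G)=\int_0^{\bar\beta}\Big(\sum_{i\in S_b}G_i-\Psi(S_b)\Big)\,db .
\end{equation}
Fix $S=S_b$, whose members have rates at least $r_0=R^{b/\bar\beta}\in[1,R]$. Let $u(t)=u^S(W(t))$. By Lemma~\ref{lem:qre}, $u(t)$ is nondecreasing and $u(t)\ge W(t)$. The gap $F(u(t))-F(W(t))$ is nonnegative and starts at $\Psi(S)$.

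At a ring in $S$, the point $u$ does not move, so the gap falls by the increase of $F(W)$. Suppose instead that $j\notin S$ rings at time $t$ and $W_j$ increases by $\delta$. Lowering the $j$-th coordinate of $u(t)$ by $\delta$ gives a point at which $F$ is at most $F(u(t-))$. By \eqref{eq:grad}, the gap therefore rises by at most
\[
\delta\sum_{i\in\Nb_j\cap S}\big(u_i(t)-W_i(t-)\big).
\]
Replacing $u_i(t)$ by $u_i(t-)$ changes the total over all rings by at most $N/4$. This is because $\delta\le1/2$ and each $u_i$ increases by at most $1/2$ overall. Hence
\begin{equation}\label{eq:gap}
\sum_{i\in S}G_i\le\Psi(S)+\frac N4+\sum_{i\in S}\sum_{j\in\Nb_i\setminus S}\Theta_{ij},\qquad
\Theta_{ij}\df\E\int_0^\infty\big(u_i(t-)-W_i(t-)\big)\,dW_j(t)\le\frac14 .
\end{equation}

To estimate $\Theta_{ij}$, let $L=2\gamma^{-1}\log R$ and $\tau=L/r_0$. For $t\ge\tau$, suppressing the rings outside $S$ during $(t-\tau,t]$ can only lower $W(t)$. Lemma~\ref{lem:qre}(b) thus gives $\E W_i(t)\ge\E u_i(t-\tau)-1/(2\gamma R^2)$. Integrating,
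\[
\int_0^L\E\big(u_i(t)-W_i(t)\big)\,dt\le\frac\tau2+\frac L{2\gamma R^2}.
\]
The jumps of $W_j$ occur at rate $r_j$ and have size at most $1/2$. Its expected increase after time $L$ is at most $1/(2\gamma R^2)$, again by Lemma~\ref{lem:qre}(b). Therefore
\[
\Theta_{ij}\le\frac{r_j}2\Big(\frac\tau2+\frac L{2\gamma R^2}\Big)+\frac1{4\gamma R^2}
\le C\,\frac{r_j}{r_0}\log R=CR^{-(b-\beta_j)/\bar\beta}\log R .
\]
A link appears in \eqref{eq:gap} only for $b\ge\beta_j$, where $j$ is its less rational endpoint. So \eqref{eq:layers} is at most
\[
\frac{\bar\beta N}4+M\bar\beta\int_0^\infty\min\big\{1,\,CR^{-x}\log R\big\}\,dx\le CN\,\frac{\log\log K}{\log K},
\]
where we used $M\bar\beta\le\Gamma N/2$.
\end{IEEEproof}

\begin{corollary}\label{cor:schedule}
Consider a sequence of systems satisfying \eqref{eq:regime}, with $\Gamma$ fixed and $K\to\infty$. Then $\inf_r\C(\G,r)=\Lambda(\G)+o(N)$. If also $\Delta=O(K)$, all rates that attain this value up to $o(N)$ satisfy $I(\G,r)=o(N)$. In that case, equal rates lose a factor exponential in $N$ whenever $\sum_{\{i,j\}\in\Ed}|\beta_i-\beta_j|$ is of order $N$.
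\end{corollary}

\begin{IEEEproof}
Combine Theorem~\ref{thm:schedule} with \eqref{eq:stationary}. When $\Delta=O(K)$, the constant $c$ is bounded away from zero.
\end{IEEEproof}

\begin{remark}
The rates $r^\star$ depend on the network only through $K$, and they do not depend on $\theta$. The intuition is that a fast agent reacts to a favorable fluctuation of a slow neighbor before it disappears. The strength of this reaction is set by the rationality of the fast agent.
\end{remark}

\section{Optimal Network Design}\label{sec:design}

\subsection{Classes and balanced networks}

Fix $q\ge2$, numbers $0=b_0<b_1<\dots<b_q$, and positive fractions $\nu_1,\dots,\nu_q$ that sum to one. The designer has $M$ links, and $K=2M/N$. Class $k$ consists of $(\nu_k+o(1))N$ agents with rationality $b_k/K$. Throughout this section,
\begin{equation}\label{eq:limit}
N\to\infty,\qquad K\to\infty,\qquad K/N\to0 .
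\end{equation}
The degree $K$ may grow arbitrarily slowly.

The \emph{mixing matrix} $m=(m_{kl})_{k\le l}$ of a network gives the number of links between classes $k$ and $l$, divided by $M$. A network is \emph{balanced} if, for all $k$ and $l$, the numbers of class-$l$ neighbors of any two class-$k$ agents differ by at most one. If two such numbers differ by more, a link can be moved from one agent to the other. Hence, under \eqref{eq:limit}, every $m$ in the probability simplex is a limit of mixing matrices of balanced networks. Define
\begin{align}
f_m(z)&\df\sum_k\frac{\nu_k}{b_k}H(z_k)-\frac12\sum_{k\le l}m_{kl}\,\varphi(z_k,z_l),\qquad z\in[0,\tfrac12]^q,\notag\\
\LL(m)&\df\sum_{k=1}^q(b_k-b_{k-1})\max\big\{f_m(z):z_l=0\text{ for }l<k\big\}.\label{eq:L}
\end{align}
The function $\LL$ is continuous and convex, since $f_m$ is affine in $m$.

\begin{lemma}\label{lem:balanced}
Uniformly over networks with at most $M$ links, $\Lambda(\G)\ge N\LL(m)-o(N)$. For balanced networks, $\Lambda(\G)=N\LL(m)+o(N)$.
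\end{lemma}

\begin{IEEEproof}
On vectors that are constant on classes, $F=NK(f_m+o(1))$. Restricting the maxima in \eqref{eq:Lambda} to these vectors gives the first claim.

Let $\G$ be balanced and $z\in\B$. Replace the coordinates in class $k$ by $\bar z_k=\langle z_i\rangle$, where $i$ is uniform in that class. A class on which $z$ vanishes is unaffected, and the entropy term does not decrease, by Lemma~\ref{lem:concave}. Suppose there are $n$ ordered adjacent pairs $(i,j)$ with $i$ in class $k$ and $j$ in class $l$. Summing over these pairs, balance gives $\sum(\alpha-z_i)^2\le(n+N)(\alpha-\bar z_k)^2$, and likewise for $j$. By Cauchy--Schwarz,
\[
\sum(\alpha-z_i)(\alpha-z_j)\le(n+N)(\alpha-\bar z_k)(\alpha-\bar z_l).
\]
Thus the replacement lowers $F$ by at most $q^2N$. Its effect on \eqref{eq:Lambda} is $O(N/K)$.
\end{IEEEproof}

\subsection{Optimality of mixing when the designer sets the rates}

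\begin{theorem}\label{thm:joint}
Under \eqref{eq:limit}, minimizing over networks with $M$ links and over $m$ in the simplex,
\[
\min_\G\,\inf_r\C(\G,r)=N\min_m\LL(m)+o(N).
\]
Balanced networks with the rates $r^\star$ attain this value. There is a class $k_0$ such that every sequence of designs attaining it has $o(M)$ links inside each class other than $k_0$.
\end{theorem}

\begin{IEEEproof}
The first two claims follow from Theorem~\ref{thm:schedule} and Lemma~\ref{lem:balanced}. These results also show that, along a sequence attaining the value, every limit point of the mixing matrices minimizes $\LL$.

Suppose that $m_{kk},m_{ll}\ge\eta>0$ for some $k<l$. Define $m^\eta$ by changing three entries:
\begin{equation}\label{eq:swap}
m^\eta_{kk}=m_{kk}-\eta,\qquad m^\eta_{ll}=m_{ll}-\eta,\qquad m^\eta_{kl}=m_{kl}+2\eta .
\end{equation}
Then $f_m(z)=f_{m^\eta}(z)+\frac\eta2(z_k-z_l)^2$, so no term of \eqref{eq:L} increases. In the $l$-th term, a maximizer of $f_{m^\eta}$ has $z_k=0$, and it has $z_l>0$ because $H'(0+)=\infty$. That term strictly decreases. Hence a minimizer of $\LL$ has at most one positive diagonal entry. The set of minimizers is convex, so the position of this entry is the same for all of them.
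\end{IEEEproof}

With two classes, the optimal network is thus as mixed as its degrees allow: essentially all links of one class lead to the other.

\subsection{Optimality of segregation against the worst rates}

For $\lambda>0$, define $\hat z_k\in(0,1/2]$ and $\delta_k\ge0$ by
\begin{equation}\label{eq:water}
\xi(\hat z_k)=\min\big\{\lambda/b_k,\ \xi(1/2)\big\},\qquad \delta_k=g(\hat z_k)/b_k .
\end{equation}
As $\lambda$ increases, $\sum_k\nu_k\delta_k$ decreases continuously from $\infty$ to $0$, and strictly while it is positive. Fix the value of $\lambda$ at which it equals one, and put
\[
\Ls\df\sum_k\nu_kH(\hat z_k)-\frac\lambda2 .
\]
Let $\G_{\mathrm{seg}}$ be a balanced segregated network with $M$ links and $m_{kk}\to\nu_k\delta_k$. Its class-$k$ agents have degree $(\delta_k+o(1))K$.

\begin{theorem}\label{thm:robust}
Under \eqref{eq:limit}, $\C(\G_{\mathrm{seg}},r)=N\Ls+o(N)$ for all $r$. Every network with $M$ links satisfies
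\begin{equation}\label{eq:robust}
\sup_r\C(\G,r)\ge N\Ls-o(N).
\end{equation}
If $\Delta\le BK$ for a constant $B$, the right side can be increased by $cN\sum_{k<l}m_{kl}$, where $c>0$ depends only on $B$, $\theta$ and the class parameters.
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: the segregated network.}
On a segregated network, $F$ is a sum over classes. The total increase of $F(W)$ due to a class is at most the value of $\Psi$ on that class, so $\Rr\le\Lambda$. By Remark~\ref{rem:gibbs} we may take $r=\one$. Theorem~\ref{thm:bound} and Proposition~\ref{prop:reverse} then give $\C=\Lambda+o(N)$. For diagonal $m$,
\begin{equation}\label{eq:diag}
\LL(m)=\sum_k\max_{u\in[0,1/2]}\Big\{\nu_kH(u)-\tfrac12b_km_{kk}\,\xi(u)\Big\}.
\end{equation}
If $m_{kk}=\nu_k\delta_k$, the unique maximizer is $\hat z_k$, because $g$ is strictly decreasing. Since $b_k\xi(\hat z_k)=\lambda$ whenever $\delta_k>0$, the sum equals $\Ls$. Lemma~\ref{lem:balanced} gives the first claim.

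\emph{Step 2: making the more rational agents slow.}
Let $\G$ be arbitrary, and order the agents so that $\beta_1\le\dots\le\beta_N$. Let $\mu^n$ be the stationary law when the agents in $[n]$ revise and the others are held at zero. Let $\bar z$ be its mean. Average Lemma~\ref{lem:jensen} over the clocks, using the convexity of $p_i$ on $\B$, and let time tend to infinity. This gives $\bar z\in\B$ and
\[
\bar z_i=\E_{\mu^n}p_i(X)\ge p_i(\bar z),\qquad i\le n .
\]
By Lemma~\ref{lem:qre}(a), $\mu^n(X_n=1)\ge z_n^{[n]}$ for all rates.

Let $r_n\to0$ with $r_1,\dots,r_{n-1}$ fixed. Every limit point of $\mu^n$ is invariant for the chain with $r_n=0$. Its restriction to $\{X_n=0\}$ is therefore a multiple of $\mu^{n-1}$. It follows that
\[
\inf_r\mu^n(\zero)\le\big(1-z_n^{[n]}\big)\inf_r\mu^{n-1}(\zero).
\]
Apply \eqref{eq:gain} to $z^{[n]}$ with its $n$-th coordinate set to zero. We get
$-\log(1-z_n^{[n]})\ge\beta_n(\Psi([n])-\Psi([n-1]))$.
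Let $\mathsf b$ be uniform on $[0,b_q]$, and let $Z=z^S$ for the random set $S=\{i:K\beta_i\le\mathsf b\}$. Summation by parts yields
\begin{equation}\label{eq:slow}
\sup_r\C(\G,r)\ge\sum_n\beta_n\big(\Psi([n])-\Psi([n-1])\big)=\frac{b_q}K\big(\Psi([N])-\E F(Z)\big).
\end{equation}

\emph{Step 3: a test vector for $\Psi([N])$.}
For $i$ in class $k$, note that $Z_i=0$ when $\mathsf b<b_k$. Let $Y_i=\hat z_k$ if $\mathsf b<b_k$, and $Y_i=Z_i$ otherwise. Put $v_i=\langle Y_i\rangle$. By Lemma~\ref{lem:concave},
\begin{equation}\label{eq:vertex}
H(v_i)-\E H(Z_i)\ge\frac{b_k}{b_q}H(\hat z_k).
\end{equation}
Consider a link from $i$ in class $k$ to $j$ in class $l\ge k$, and put $b'=b_l\xi(\hat z_l)/\xi(\hat z_k)$. By \eqref{eq:water}, $b_k\le b'\le b_l$, and $b'=b_k$ unless $\hat z_k=1/2$. Let $Y_j'=\hat z_k$ if $\mathsf b<b'$, and $Y_j'=Z_j$ otherwise. The choice of $b'$ ensures that $\langle Y_j'\rangle=v_j$.

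On $\{\mathsf b<b'\}$, both $Y_i$ and $Y_j'$ are at most $\hat z_k$. Elsewhere they equal $Z_i$ and $Z_j$. Since $b'\xi(\hat z_k)\le\lambda$,
\begin{equation}\label{eq:edge}
\varphi(v_i,v_j)\le\E\varphi(Y_i,Y_j')\le\frac\lambda{b_q}+\E\big[\varphi(Z_i,Z_j);\,\mathsf b\ge b'\big]\le\frac\lambda{b_q}+\E\varphi(Z_i,Z_j).
\end{equation}
Insert $\Psi([N])\ge F(v)$ into \eqref{eq:slow}. By \eqref{eq:vertex}, each class-$k$ agent contributes at least $H(\hat z_k)$. By \eqref{eq:edge}, each link contributes at least $-\lambda/K$. This proves \eqref{eq:robust}.

\emph{Step 4: the loss on mixed links.}
Suppose $k<l$ and $\Delta\le BK$. Then $Z_i\ge\epsilon\df s(b_qB)$ whenever $\mathsf b\ge b_k$. The last inequality in \eqref{eq:edge} therefore has slack at least $\alpha\epsilon(b'-b_k)/b_q$.

For the first inequality, put $A=\alpha-Y_i$ and $A'=\alpha-Y_j'$. We have $A=A'\ge\alpha-1/2$ when $\mathsf b<b_k$, and $A'-A\ge\epsilon$ when $b'\le\mathsf b<b_l$. Lagrange's identity gives
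\[
\E A^2\,\E A'^2-(\E AA')^2\ge\frac{b_k(b_l-b')}{b_q^2}\big(\alpha-\tfrac12\big)^2\epsilon^2 .
\]
As $A,A'\le1$, the slack is at least half of this amount. The two slacks together are at least a constant multiple of $b_l-b_k$. Each mixed link thus adds at least a positive constant times $1/K$ to the bound.
\end{IEEEproof}

\subsection{Equal revision rates}

The schedule $r=\one$ favors neither class, so the preceding theorems do not decide it. We show that mixing still helps. Assume $\delta_{q-1}>0$, which says that $\G_{\mathrm{seg}}$ gives a positive share of the links to at least two classes. If this fails, then $g(\hat z_q)=b_q/\nu_q$ and $b_q\xi(\hat z_q)\ge b_{q-1}\xi(1/2)$. The assumption therefore holds once all the $b_k$ are multiplied by a large enough constant.

For each class $n$, let $x_n$ solve
\begin{equation}\label{eq:ode}
\dot x_n=\pi_n-x_n,\qquad \pi_n(t)\df s\big(g(\hat z_n)(\alpha-x_n(t))\big),\qquad x_n(0)=0 .
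\end{equation}
The next lemma compares the marginal value of a mixed link with that of an internal link, which is $\lambda$.

\begin{lemma}\label{lem:ode}
If $k<l$ and $\delta_k>0$, then
\[
\lambda_{kl}\df b_k\int_0^\infty(\alpha-x_l)\,\dot x_k\,dt+b_l\int_0^\infty(\alpha-x_k)\,\dot x_l\,dt>\lambda .
\]
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:proofs}.
\end{IEEEproof}

\begin{theorem}\label{thm:uniform}
Assume \eqref{eq:limit} and $\delta_{q-1}>0$. There are a constant $c>0$ and balanced networks $\G$ with $M$ links such that, for all large $N$,
\[
\C(\G,\one)\le\C(\G',\one)-cN
\]
for every segregated network $\G'$ with $M$ links.
\end{theorem}

\begin{IEEEproof}
By Remark~\ref{rem:gibbs} and \eqref{eq:robust}, $\C(\G',\one)\ge N\Ls-o(N)$. Put $k=q-1$ and $l=q$. Apply \eqref{eq:swap}, with a small $\eta>0$, to the limiting mixing matrix of $\G_{\mathrm{seg}}$. Let $\G$ be balanced, with mixing matrix tending to the result. We estimate $\Rr(\G,\one)$. By \eqref{eq:grad},
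\[
\Rr(\G,\one)=\sum_iH(z_i^*)-\sum_{\{i,j\}\in\Ed}c_{ij},\qquad
c_{ij}\df\beta_i\,\E\!\int(\alpha-W_j)\,dW_i+\beta_j\,\E\!\int(\alpha-W_i)\,dW_j .
\]

For an internal link, $c_{ij}=\beta_i\varphi(z_i^*,z_j^*)$, because $W_i$ and $W_j$ never jump together. The entropy terms and the internal links therefore contribute at most the value of $\Lambda$ on $\G$ with its mixed links deleted. By Lemma~\ref{lem:balanced}, this is $N$ times \eqref{eq:diag} evaluated at the diagonal of $m^\eta$, plus $o(N)$. The maximizers in \eqref{eq:diag} are unique, so the envelope theorem shows that this value of \eqref{eq:diag} is
\[
\Ls+\tfrac\eta2\big(b_k\xi(\hat z_k)+b_l\xi(\hat z_l)\big)+o(\eta)=\Ls+\lambda\eta+o(\eta).
\]

There are $(\eta+o(1))NK$ mixed links. We claim that $Kc_{ij}\to\lambda_{kl}$ uniformly over them, as $N\to\infty$ and then $\eta\to0$. For $i$ in class $n$, let $\widetilde W_i$ start at zero and jump to $\pi_n(t)$ when the clock of $i$ rings at time $t$. These processes are independent, and $\E\widetilde W_i(t)=x_n(t)$.

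Agent $i$ has $K(\delta_n+O(\eta)+o(1))$ neighbors in its own class and $K(O(\eta)+o(1))$ other neighbors. Also, $h_i(\widetilde W(t))$ has variance $O(1/K)$. With $\phi(t)=\max_i\E|W_i(t)-\widetilde W_i(t)|$, we obtain
\[
\E\big|p_i(W(t))-\pi_n(t)\big|\le C\big(\phi(t)+\eta\big)+o(1),
\]
where $C$ depends only on the class parameters. The integral of the right side up to time $t$ bounds $\phi(t)$. By Gronwall's inequality, $\phi=O(\eta)+o(1)$ on each fixed interval $[0,L]$. Now
\[
\E\int(\alpha-W_j)\,dW_i=\int_0^\infty\E\big[(\alpha-W_j)(p_i(W)-W_i)\big]\,dt .
\]
For $i$ in class $k$ and $j$ in class $l$, the integrand converges uniformly on $[0,L]$ to $(\alpha-x_l)\dot x_k$, by the independence of $\widetilde W_i$ and $\widetilde W_j$. The integral beyond $L$ is at most $e^{-\gamma L}/(2\gamma)$, by Lemma~\ref{lem:qre}(b). The same argument with $i$ and $j$ exchanged proves the claim.

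Proposition~\ref{prop:reverse} now gives
\[
\limsup_{N\to\infty}\frac{\C(\G,\one)}N\le\Ls-(\lambda_{kl}-\lambda)\eta+o(\eta).
\]
By Lemma~\ref{lem:ode}, this is less than $\Ls$ for small $\eta$.
\end{IEEEproof}

\section{Conclusions and Future Work}\label{sec:conclusions}

Heterogeneous rationality removes the Gibbs description of LLL, but the probability of coordination still obeys a variational bound. For large degree and rationalities of order $1/K$, and at the exponential scale, two design principles follow. First, more rational agents should revise more often. Second, with finitely many classes and a sparse link budget, a designer who controls the rates should link unlike agents, while a designer who must guard against arbitrary rates should separate them.

Several questions remain. Under equal rates we have shown that segregation is suboptimal when $\delta_{q-1}>0$, but we have not identified the optimal network. Theorem~\ref{thm:bound} holds at every degree, whereas our optimality statements need $K\to\infty$, so the best schedule at small fixed degree is not determined. It would also be useful to know how much of the gain from priority scheduling survives when the ratio of the rates is capped.

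\appendices

\section{Auxiliary Results}\label{app:aux}

\begin{lemma}[Harris \cite{Harris}]
Let $f$ and $f'$ be bounded functions of finitely many independent real random variables. If both are nondecreasing, or both are nonincreasing, then $\E[ff']\ge\E f\,\E f'$.
\end{lemma}

\begin{lemma}[Finner \cite{Finner}]
Let $f_1,\dots,f_n$ be nonnegative functions of finitely many independent random variables. Suppose that each variable enters at most $\Delta$ of the functions, where $\Delta\ge1$. Then $\E\prod_kf_k\le\prod_k(\E f_k^\Delta)^{1/\Delta}$.
\end{lemma}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:reverse}}

We force the chain to relax to $z^*$ and then to follow $W$ backward to $\zero$. The chain may mix slowly, so Step~3 controls its starting state by symmetry.

Let $L=\gamma^{-1}\log K$. Start the chain from fair coins at time $-T_0$, and condition on all clocks. Number the rings in $(0,2L]$ by $k=1,\dots,n$, with agents $i_k$. Let $V_0$ be the set of agents with no ring in $(L,2L]$, and let
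\[
E\df\{X_i(2L)=0\text{ for all }i\notin V_0\}.
\]
Harris' inequality and \eqref{eq:symmetric} give $\PP(X(2L)=\zero)\ge2^{-|V_0|}\PP(E)$.

\emph{Step 1: separating the state at time zero.}
Define an $n\times N$ matrix $J$ as follows. Put $J_{kj}=\beta_{i_k}$ if $j\in\Nb_{i_k}$ and $j\notin\{i_1,\dots,i_{k-1}\}$, and $J_{kj}=0$ otherwise. For $y\in\mathbb R^n$, consider an auxiliary process started at $\frac12\one$. At ring $k$, in state $x$, it sets coordinate $i_k$ to one with probability $s(h_{i_k}(x)+y_k)$, and to zero otherwise. Let $\Pi(y)$ be its probability of $E$. Then $\Pi$ is nondecreasing, and
\[
\PP(E)=\E\,\Pi\big(J(\tfrac12\one-X(0))\big)\ge\E\,\Pi(-Y_-),\qquad Y\df J\big(\tfrac12\one-X^\circ(0)\big).
\]

\emph{Step 2: a change of measure.}
Let $V$ be the ascent process started at $\frac12\one$ and driven by the rings in $(0,L]$. Let $W$ be the ascent process started at $\zero$ and driven by the rings in $(L,2L]$, reversed through $t\mapsto2L-t$. If ring $k$ occurs at time $t$, put
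\[
\zeta_k=V_{i_k}(t)\quad\text{if }t\le L,\qquad \zeta_k=W_{i_k}\big((2L-t)-\big)\quad\text{if }t>L .
\]
Let $\QQ$ make the outcomes of the rings independent Bernoulli variables with means $\zeta_k$. The last ring of each agent outside $V_0$ has $\zeta_k=0$, so $\QQ(E)=1$. Hence $-\log\Pi(y)$ is at most the relative entropy of $\QQ$ with respect to the auxiliary process.

The map $h\mapsto D(\zeta\|s(h))$ is $1$-Lipschitz. Under $\QQ$, the field $h_i$ has standard deviation at most $\beta_i\sqrt{d_i}/2$. Writing $z^{(k)}$ for the mean state before ring $k$, we get
\begin{equation}\label{eq:tilt}
-\log\Pi(y)\le\|y\|_1+\sum_k\Big(D\big(\zeta_k\|p_{i_k}(z^{(k)})\big)+\tfrac12\beta_{i_k}\sqrt{d_{i_k}}\Big).
\end{equation}
The relative entropy terms vanish for rings in $(0,L]$.

Consider a ring of agent $i$ at time $t>L$, and put $t'=2L-t$. If a neighbor $j$ has rung in $(L,t)$, then $z^{(k)}_j=W_j(t')$. Otherwise, $z^{(k)}_j=V_j(L)$ and $W_j(t')=W_j(L)$. By \eqref{eq:gain}, the relative entropy term of this ring is at most
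\begin{equation}\label{eq:junction}
\beta_i\big(F(W(t'))-F(W(t'-))\big)+\beta_i\sum_{j\in\Nb_i}|V_j(L)-W_j(L)| .
\end{equation}

\emph{Step 3: the cost of the state at time zero.}
We claim that, for every $\kappa>0$,
\begin{equation}\label{eq:reset}
\E e^{-\|Y_-\|_1}\ge\exp\big(-n/\kappa^2-\kappa\sqrt N\,\|J\|_F\big).
\end{equation}
For $v\in\mathbb R^n$, let $f_v=e^{-\|(Y-v)_-\|_1}$. Each $f_v$ is a nonincreasing function of $X^\circ(0)$, and $f_0\ge f_vf_{-v}$. By Harris' inequality and the symmetry of $Y$,
\[
\E f_0\ge\big(\E e^{-\|Y-v\|_1}\big)^2\ge e^{-n/\kappa^2}\big(\E e^{-\kappa^2\|Y-v\|_2^2/2}\big)^2 .
\]
Let $\Sigma$ be the covariance matrix of $Y$, with eigenvalues $\sigma_k^2$. Average the last expectation over an independent centered Gaussian vector $v$ with covariance $\Sigma$. The result is
\[
\det(I+\kappa^2\Sigma)^{-1/2}\,\E e^{-\frac{\kappa^2}2Y^{\mathsf T}(I+\kappa^2\Sigma)^{-1}Y}
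\ge\exp\Big(-\frac12\sum_k\Big[\log(1+\kappa^2\sigma_k^2)+\frac{\kappa^2\sigma_k^2}{1+\kappa^2\sigma_k^2}\Big]\Big)\ge e^{-\kappa\sum_k\sigma_k}.
\]
Here we used Jensen's inequality and $x^2/(1+x^2)\le\log(1+x^2)\le x$ for $x\ge0$. The $\sigma_k$ are the singular values of $J\,\mathrm{Cov}(X^\circ(0))^{1/2}$. Their sum is at most the product of the Frobenius norms of the two factors, which is $\|J\|_F\sqrt N/2$. This proves \eqref{eq:reset}. Related trace estimates for Gibbs measures appear in \cite{Eldan}.

\emph{Step 4: averaging over the clocks.}
Steps 1--3 bound $-\log\PP(X(2L)=\zero)$ conditionally on the clocks. By Jensen's inequality, the expectation of that bound is an unconditional bound. The first terms of \eqref{eq:junction} contribute at most $\Rr(\G,r)$. For the rest, \eqref{eq:regime} gives
\[
\sum_i\beta_id_i\le\Gamma N,\qquad\sum_i\beta_i^2d_i\le\frac{\Gamma^2N}K,\qquad\sum_i\beta_i\sqrt{d_i}\le\frac{\Gamma N}{\sqrt K}.
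\]
\begin{itemize}
\item We have $\E|V_0|\le Ne^{-L}\le N/K$.
\item The last terms of \eqref{eq:tilt} contribute at most $RL\Gamma N/\sqrt K$.
\item By Lemma~\ref{lem:qre}(b), $\E|V_j(L)-W_j(L)|^2\le1/(\gamma K)$. The number of rings of an agent in $(L,2L]$ has second moment at most $(RL+1)^2$. By Cauchy--Schwarz, the second terms of \eqref{eq:junction} contribute at most $(RL+1)\Gamma N/\sqrt{\gamma K}$.
\item We have $\E n\le2RLN$ and $\E\|J\|_F^2\le2RL\Gamma^2N/K$. With $\kappa=K^{1/6}$, the exponent in \eqref{eq:reset} contributes at most $(2RL+\Gamma\sqrt{2RL})NK^{-1/3}$.
\end{itemize}
The total is at most $CNRK^{-1/3}\log K$, whatever the value of $T_0$. Letting $T_0\to\infty$ completes the proof. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:ode}}

The hypotheses imply $0<\hat z_l<\hat z_k<1/2$. For $n\in\{k,l\}$, put $y_n=\alpha-\hat z_n$ and write $x_n=\hat z_n(1-v_n)$. Let $\chi=-s'=s(1-s)$, which has negative derivative on $(0,\infty)$. Since $s(g(z)(\alpha-z))=z$, equation \eqref{eq:ode} becomes
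\[
\dot v_n=-v_n\,\kappa(\hat z_n,v_n),\qquad v_n(0)=1,
\]
where, for $z\in(0,1/2]$ and $v\in[0,1]$,
\begin{equation}\label{eq:hazard}
(\alpha-z)\,\kappa(z,v)=\alpha-z-H'(z)\int_0^1\chi(A_\omega)\,d\omega,\qquad A_\omega\df g(z)(\alpha-z+zv\omega).
\end{equation}
The function $\kappa$ is nondecreasing in $v$. For $z<1/2$, the derivative of the right side of \eqref{eq:hazard} with respect to $z$ is
\[
-1+\int_0^1\frac{\chi(A_\omega)}{z(1-z)}\,d\omega-H'(z)\int_0^1\chi'(A_\omega)\,\partial_zA_\omega\,d\omega .
\]
Since $A_\omega\ge H'(z)>0$, we have $\chi(A_\omega)\le z(1-z)$ and $\chi'(A_\omega)<0$. Lemma~\ref{lem:concave} gives $\partial_zA_\omega<0$. The derivative is therefore negative. At $z=1/2$ the right side of \eqref{eq:hazard} equals $\alpha-1/2>0$. It follows that each $v_n$ decreases to zero, and that
\[
\kappa(\hat z_k,v)<\varrho\,\kappa(\hat z_l,v)\quad\text{for all }v\in[0,1],\qquad\varrho\df y_l/y_k>1 .
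\]

The function $\log v_k-\varrho\log v_l$ starts at zero. Wherever it is nonpositive we have $v_k\le v_l$, so its derivative $\varrho\kappa(\hat z_l,v_l)-\kappa(\hat z_k,v_k)$ is positive. Hence $v_k>v_l^\varrho$ for all $t>0$, and
\[
Q\df-\int_0^\infty v_k\,\dot v_l\,dt>\frac1{1+\varrho}=\frac{y_k}{y_k+y_l}.
\]
Integration by parts gives $-\int_0^\infty v_l\,\dot v_k\,dt=1-Q$. Also, $b_n\hat z_n=\lambda/(\alpha+y_n)$ by \eqref{eq:water}. Substituting,
\[
\frac{\lambda_{kl}}\lambda-1=\frac{\alpha-(\alpha-y_l)Q}{\alpha+y_k}+\frac{y_k+(\alpha-y_k)Q}{\alpha+y_l}-1
=\frac{(y_l-y_k)\big((y_k+y_l)Q-y_k\big)}{(\alpha+y_k)(\alpha+y_l)}>0 .
\]
\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{MasNax} M.~M\"as and H.~H. Nax, ``A behavioral study of `noise' in coordination games,'' \emph{J. Econ. Theory}, vol.~162, pp.~195--208, 2016.

\bibitem{Blume} L.~E. Blume, ``The statistical mechanics of strategic interaction,'' \emph{Games Econ. Behav.}, vol.~5, pp.~387--424, 1993.

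\bibitem{WAV} Z.~Wang, E.~Akyol, and M.~M. Vasconcelos, ``Learning to coordinate over networks with bounded rationality,'' arXiv:2604.07751, 2026.

\bibitem{Rajab} F.-H.~O. Rajab, O.~M. Anubi, and M.~M. Vasconcelos, ``Log-linear learning for coordination with heterogeneous bounded rationalities,'' \emph{IEEE Control Syst. Lett.}, vol.~9, pp.~2741--2746, 2025.

\bibitem{WPV} Z.~Wang, V.~A. Phi, and M.~M. Vasconcelos, ``Graphon design for human-machine coordination under bounded rationality: Optimality of stochastic block models,'' arXiv:2608.27851, 2026.

\bibitem{AFN} C.~Al\'os-Ferrer and N.~Netzer, ``The logit-response dynamics,'' \emph{Games Econ. Behav.}, vol.~68, pp.~413--427, 2010.

\bibitem{MardenShamma} J.~R. Marden and J.~S. Shamma, ``Revisiting log-linear learning: Asynchrony, completeness and payoff-based implementation,'' \emph{Games Econ. Behav.}, vol.~75, pp.~788--808, 2012.

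\bibitem{CornuHilhorst} F.~Cornu and H.~J. Hilhorst, ``Glauber's Ising chain between two thermostats,'' arXiv:1701.06164, 2017.

\bibitem{AN} A.~E. Allahverdyan and Th.~M. Nieuwenhuizen, ``Steady adiabatic state: Its thermodynamics, entropy production, energy dissipation, and violation of Onsager relations,'' \emph{Phys. Rev. E}, vol.~62, pp.~845--850, 2000.

\bibitem{CKM} P.~Contucci, J.~Kurchan, and E.~Mingione, ``Equilibrium and dynamics of a multi-bath Sherrington--Kirkpatrick model,'' \emph{J. Phys. A}, vol.~52, 324001, 2019.

\bibitem{ShanthikumarYao} J.~G. Shanthikumar and D.~D. Yao, ``Multiclass queueing systems: Polymatroidal structure and optimal scheduling control,'' \emph{Oper. Res.}, vol.~40, pp.~S293--S299, 1992.

\bibitem{BasakMukherjee} A.~Basak and S.~Mukherjee, ``Universality of the mean-field for the Potts model,'' \emph{Probab. Theory Relat. Fields}, vol.~168, pp.~557--600, 2017.

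\bibitem{JKM} V.~Jain, F.~Koehler, and E.~Mossel, ``The mean-field approximation: Information inequalities, algorithms, and complexity,'' in \emph{Proc. Conf. Learning Theory}, 2018.

\bibitem{Eldan} R.~Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probab. Theory Relat. Fields}, vol.~176, pp.~737--755, 2020.

\bibitem{HofbauerSandholm} J.~Hofbauer and W.~H. Sandholm, ``On the global convergence of stochastic fictitious play,'' \emph{Econometrica}, vol.~70, pp.~2265--2294, 2002.

\bibitem{Koehler} F.~Koehler, ``Fast convergence of belief propagation to global optima: Beyond correlation decay,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2019.

\bibitem{DiazSaa} J.~I. D\'iaz and J.~E. Sa\'a, ``Existence et unicit\'e de solutions positives pour certaines \'equations elliptiques quasilin\'eaires,'' \emph{C. R. Acad. Sci. Paris S\'er. I}, vol.~305, pp.~521--524, 1987.

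\bibitem{FW} M.~I. Freidlin and A.~D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd~ed. Springer, 2012.

\bibitem{Thompson} C.~J. Thompson, ``Upper bounds for Ising model correlation functions,'' \emph{Commun. Math. Phys.}, vol.~24, pp.~61--66, 1971.

\bibitem{Lovasz} L.~Lov\'asz, ``Submodular functions and convexity,'' in \emph{Mathematical Programming: The State of the Art}. Springer, 1983, pp.~235--257.

\bibitem{QRE} R.~D. McKelvey and T.~R. Palfrey, ``Quantal response equilibria for normal form games,'' \emph{Games Econ. Behav.}, vol.~10, pp.~6--38, 1995.

\bibitem{Harris} T.~E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~56, pp.~13--20, 1960.

\bibitem{Finner} H.~Finner, ``A generalization of H\"older's inequality and some probability inequalities,'' \emph{Ann. Probab.}, vol.~20, pp.~1893--1901, 1992.

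\end{thebibliography}

\end{document}
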